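# Limits to the efficiency of the NPMLE of smooth functionals for interval censoring, case 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider interval censoring, case 2, with an event time density bounded away from zero and infinity and an observation density $h$ that is positive on the diagonal. Geskus and Groeneboom proved that the nonparametric maximum likelihood estimator (NPMLE) of a smooth functional is efficient when $h$ and the derivative $k$ of the gradient are Lipschitz. We show that, if $h$ and $k$ only have a regular modulus of continuity $\omega$, the remainder in the efficient expansion has worst-case order exactly $\delta_n\omega(\delta_n)$, where $\delta_n=(n\log n)^{-1/3}$. Efficiency therefore holds uniformly if and only if $\omega(t)=o(\sqrt{t\log(1/t)})$.

For all $\alpha,\beta>0$ with $\alpha+\beta<1/2$, we construct an $\alpha$-Hölder $h$ and a $\beta$-Hölder event time density for which the NPMLE of the mean is not $\sqrt n$-consistent, although another estimator is efficient. For a suitable continuous positive $h$, the NPMLE of the mean fails to be $\sqrt n$-consistent even when the event time is uniform.

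*AMS subject classifications.* 62G05, 62G20, 62N01, 45A05.

*Key words and phrases.* Nonparametric maximum likelihood, plug-in estimation, lower bounds, integral equations.

## 1 Introduction

Under interval censoring, an event time $X\sim F_0$ is only located relative to one or more inspection times. Case 1 has one inspection per subject. Case 2 has two, $U<V$, with joint density $h$. The NPMLE $\hat F_n$ needs neither a bandwidth nor an estimate of $h$, and yet $K(\hat F_n)$ is efficient for many functionals $K(F)=\int\kappa\,dF$.

For case 1 this was shown in GROENEBOOM AND WELLNER (1992) and HUANG AND WELLNER (1995). Case 2 with $V-U$ bounded away from zero is treated in GESKUS AND GROENEBOOM (1996, 1997). Arbitrarily short intervals are allowed in GESKUS AND GROENEBOOM (1999), referred to below as GG. That paper assumes that $h$ and $k=\kappa'$ are Lipschitz, but asks essentially only for upper and lower bounds on the density $f_0$. It remains the reference result for this model; see GROENEBOOM (2012, 2025).

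Since $\hat F_n$ does not use $h$, the smoothness of $h$ might look like an artifact of the proof. We show that it is needed, and we find out how much of it is needed. Let $\delta_n=(n\log n)^{-1/3}$, the rate familiar from pointwise estimation in this model (BIRGÉ (1999)). We keep the positivity and boundedness conditions of GG and obtain the following.

- If $h$ and $k$ have a regular modulus of continuity $\omega$, the remainder in the efficient expansion is $O_p(\delta_n\omega(\delta_n))$ (Theorem 3.1). This order is attained in the worst case (Theorem 4.1). The threshold for uniform efficiency is thus Lévy's modulus $\sqrt{t\log(1/t)}$. Hölder continuity of order $1/2$ is enough, and no smaller order is.
- If $\alpha,\beta>0$ and $\alpha+\beta<1/2$, there are fixed positive densities $h\in C^\alpha$ and $f_0\in C^\beta$ for which the NPMLE of the mean is not $\sqrt n$-consistent. Such examples exist for every estimator that has $L_2$-rate $\delta_n$ and is invariant under changes of the time scale (Theorem 4.2). A different estimator attains the information bound in these examples (Theorem 5.1).
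- Smoothness of $F_0$ cannot replace all smoothness of $h$. For uniform $X$ and a suitable continuous positive $h$, the error of the NPMLE of the mean exceeds, along a subsequence, any prescribed sequence that is $o(\delta_n)$ (Theorem 4.3).

The logarithm in the threshold comes from the diagonal. Two facts are needed to identify it. The solution of the integral equation of GG is smoother than $h$ and $k$ by a logarithmic factor. Also, $\hat F_n$ has $L_2$-rate $\delta_n$, which improves the bound used in GG by a factor $\sqrt{\log n}$.

For the Grenander estimator, Hölder smoothness above $1/2$ appears as a sufficient condition on test functions in SÖHL (2015). Obstructions to plugging a rate-optimal estimator into all linear functionals are due to BICKEL AND RITOV (2003). Our Lemma 4.1 is a quantitative result of that kind, proved with the information inequality used by RUSSO AND ZOU (2016). We superpose perturbations at many scales, as in RITOV AND BICKEL (1990). In our examples, however, the functional is simply the mean.

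Section 2 treats the model and the integral equation, and section 3 the expansion of the NPMLE. Section 4 contains the lower bounds, and section 5 the efficient estimator. Three technical lemmas are proved in the appendix.

We write $\delta=\delta_n$ and $L=\log n$, so that $n^{-1}=\delta^3L$. The norm $\|\cdot\|$ is that of $L_2[0,1]$, and $\lesssim$ denotes inequality up to a constant.

## 2 The model; the information bound

### 2.1 The model and the conditions

Let $\mathcal F$ be the set of distribution functions with $F(0)=0$ and $F(1)=1$. Let $X\sim F_0\in\mathcal F$ be independent of $(U,V)$. The density $h$ on $\{0\le u\le v\le1\}$ has marginals $h_1,h_2$, and we extend it symmetrically to the square.

We observe $n$ independent copies of $(U,V,I)$, where $I$ is the one of the intervals $(0,U]$, $(U,V]$, $(V,1]$ that contains $X$. For $I=(I^-,I^+]$ and a function $\psi$, put $\psi(I)=\psi(I^+)-\psi(I^-)$. Define a measure $\mu$ on intervals by
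$$\int z\,d\mu=E\{z((0,U])+z((U,V])+z((V,1])\}.$$
The law of $I$ is $dQ=F_0(I)\,d\mu$, and $\int\psi(I)\,d\mu=\psi(1)-\psi(0)$. The empirical measure is denoted by $Q_n$.

The NPMLE maximizes $\prod F(I_i)$ over $\mathcal F$. We take the usual version, concentrated on the inspection times and the point 1, with masses that depend only on the ranks and the censoring indicators. It is *invariant*: if an increasing homeomorphism $\tau$ of $[0,1]$ is applied to the data, $\hat F_n$ becomes $\hat F_n\circ\tau^{-1}$.

Our functionals satisfy $K(F)-K(F_0)=-\int k(F-F_0)\,dx$. The mean, for which $k\equiv1$, is denoted by $K_1$.

A modulus $\omega$ is called *regular* if, for some $\gamma\in(0,1/2]$,
$$(t/s)^\gamma\le\omega(t)/\omega(s)\le(t/s)^{1-\gamma},\qquad 0<s\le t\le1 .$$
Examples are $t^\alpha$ with $0<\alpha<1$, and $\sqrt{t\log(e^2/t)}$. For regular $\omega$ and $B\ge3$, let $\mathcal P(\omega,B)$ be the set of triples $(F_0,h,k)$ satisfying:

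**(C1)** $F_0$ has a density with $1/B\le f_0\le B$. Moreover $h\le B$, and $h(u,v)\ge1/B$ if $|u-v|\le1/B$.

**(C2)** $|k|\le B$, and both $|k(x)-k(y)|$ and $\sup_v|h(x,v)-h(y,v)|$ are at most $B\omega(|x-y|)$.

For any regular $\omega$, the conditions of GG imply (C1) and (C2) for some $B$. In sections 2 and 3, constants depend only on $\omega$ and $B$ unless stated otherwise.

As in GG, it is convenient to substitute $t=F_0(x)$. We call this the *uniform scale*. There $F_0(I)=|I|$, and $dx$ becomes a measure $\nu$ with density in $[1/B,B]$. We keep the names $h,h_1,h_2,k$ for the composed functions, whose bounds and moduli change only by constants. In this scale $h_1(t)\gtrsim1-t$ and $h_2(t)\gtrsim t$, and $|I|$ has a bounded density under $\mu$.

### 2.2 The integral equation

Equation (2.5) of GG can be written as $\mathcal A\phi=k$ on $(0,1)$, where
$$\mathcal A\phi(x)=\Big\{\frac{h_1(x)}{F_0(x)}+\frac{h_2(x)}{1-F_0(x)}\Big\}\phi(x)+\int_0^1\frac{\phi(x)-\phi(y)}{|F_0(x)-F_0(y)|}\,h(x,y)\,dy .$$
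Put $\pi(x)=x(1-x)$, $\ell(r)=2/\gamma+\log(1/r)$ and $m(r)=\omega(r)/\ell(r)$. We call $\phi$ *admissible* if, for some $C$,
$$|\phi|\le C\pi,\qquad|\phi(x)-\phi(y)|\le Cm(|x-y|).\tag{2.1}$$

Under (C1), an admissible $\phi$ has bounded $\mathcal A\phi$, and $\theta(I)=-\phi(I)/F_0(I)$ belongs to $L_2(Q)$. By Fubini's theorem,
$$\int\theta(I)\psi(I)\,d\mu=-\int_0^1\psi\,\mathcal A\phi\,dx\tag{2.2}$$
for bounded $\psi$ with $\psi(0)=\psi(1)=0$. We also have the maximum principle: $\mathcal A\phi\ge0$ implies $\phi\ge0$, as one sees by evaluating at a negative minimum.

**Lemma 2.1** *Under (C1) and (C2), the equation $\mathcal A\phi=k$ has a unique admissible solution. The constant in (2.1) depends only on $\omega$ and $B$, and $|\phi|\lesssim\|k\|_\infty\pi$.*

The truncation and the comparison function $\pi$ in the proof come from GG. For gains of a logarithm in other equations with kernels of order zero, see CHANG-LARA AND SALDAÑA (2024).

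**Proof:** Uniqueness follows from the maximum principle. For existence we use the uniform scale. Put $b=(1-t)h_1+th_2$ and $a=b/\pi$. Then $b\gtrsim1$, and $b$ has modulus $C\omega$.

Let $\mathcal A_\epsilon$ be the operator with truncated kernel $J(t,s)=h(t,s)/(|t-s|\vee\epsilon)$. Solving $\mathcal A_\epsilon\phi=k$ amounts to finding a fixed point of
$$\phi\mapsto\pi\,\frac{k+\int J(\cdot,s)\phi(s)\,d\nu(s)}{b+\pi\int J(\cdot,s)\,d\nu(s)} .$$
This map is an order-preserving contraction of $C[0,1]$. Its fixed point $\phi_\epsilon$ has modulus $C_\epsilon\omega$.

With $z=|t-s|/(|t-s|\vee\epsilon)$ we have
$$\mathcal A_\epsilon\pi(t)=\int_t^1\{(1-z)(1-t)+zs\}h(t,s)\,d\nu(s)+\int_0^t\{(1-z)t+z(1-s)\}h(t,s)\,d\nu(s).\tag{2.3}$$
This is at least $\int(t-s)^2h(t,s)\,d\nu(s)\ge c>0$. So the contraction preserves the set $\{|\phi|\le\|k\|_\infty\pi/c\}$, which therefore contains $\phi_\epsilon$.

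Let $m_\epsilon(r)=\omega(r)/\ell(r\vee\epsilon)$. For $s\le t$, the ratio $m_\epsilon(t)/m_\epsilon(s)$ lies between $(t/s)^\gamma$ and $(t/s)^{1-\gamma/2}$. Hence, uniformly in $\epsilon\in[0,1]$,
$$\rho+\int_0^\rho\frac{m_\epsilon(r)}r\,dr+\rho\int_\rho^1\frac{m_\epsilon(r)}{r^2}\,dr\lesssim m_\epsilon(\rho)\lesssim\rho^\gamma.\tag{2.4}$$

Write $\phi=\phi_\epsilon$ and $M=\sup|\phi(t)-\phi(t')|/m_\epsilon(|t-t'|)<\infty$. Suppose that $\epsilon$ and $\rho=|t-t'|$ are at most a small number $\rho_0$. Put $S=\{s:|s-t|>2\rho\}$. By (C1),
$$W=\int_SJ(t',s)\,d\nu(s)\gtrsim\ell(\rho\vee\epsilon).$$
Subtracting the equations at $t$ and $t'$ gives
$$\begin{aligned}\{a(t')+W\}\{\phi(t)-\phi(t')\}={}&k(t)-k(t')-\{a(t)-a(t')\}\phi(t)\\&-\int_S\{\phi(t)-\phi(s)\}\{J(t,s)-J(t',s)\}\,d\nu\\&-\int_{S^c}\big[\{\phi(t)-\phi(s)\}J(t,s)-\{\phi(t')-\phi(s)\}J(t',s)\big]d\nu .\end{aligned}$$

Since $\{a(t)-a(t')\}\pi(t)=b(t)-b(t')+a(t')\{\pi(t')-\pi(t)\}$, the first line on the right is $O(\omega(\rho)+a(t')\rho)$. On $S$ we have
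$$|J(t,s)-J(t',s)|\lesssim\frac{\omega(\rho)}{|t-s|}+\frac{\rho}{|t-s|^2}.$$
With the first of these terms we use $|\phi(t)-\phi(s)|\lesssim\{Mm_\epsilon(|t-s|)\}^{1/2}$, which holds because $\phi$ is bounded. By (2.4), the second line is then $O(\omega(\rho)\sqrt M+Mm_\epsilon(\rho))$, and the third is $O(Mm_\epsilon(\rho))$. Thus
$$|\phi(t)-\phi(t')|\le Cm_\epsilon(\rho)\{1+\sqrt M+M/\ell(\rho_0)\},$$
with $C$ independent of $\rho_0$.

Fix $\rho_0$ so that $C/\ell(\rho_0)\le1/2$. Pairs with $\rho>\rho_0$ are covered by the bound on $|\phi|$. We get $M\le C'+C\sqrt M+M/2$, so $M$ is bounded uniformly in $\epsilon\le\rho_0$. The Arzelà–Ascoli theorem and dominated convergence give the solution as $\epsilon\downarrow0$ along a subsequence. □

For this solution, $\theta$ has conditional mean zero given $(U,V)$, and (2.2) says that it is a gradient of $K$ in the observation space. It is also an $L_2(Q)$-limit of scores, by step III of the proof of Proposition 3.1. So $\theta$ is the canonical gradient, and the information bound is $\sigma^2=Q\theta^2=\int k\phi\,dx$.

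## 3 Asymptotic expansion of the NPMLE

We study the remainder
$$R_n=K(\hat F_n)-K(F_0)-Q_n\theta .$$
All calculations in this section are in the uniform scale. For $F\in\mathcal F$ put $e=F-F_0$, $\bar e(I)=|e(I^-)|+|e(I^+)|$, and
$$d^2(F)=\int\big\{\sqrt{F(I)}-\sqrt{|I|}\big\}^2d\mu,\qquad D(F)=\int\min\{\bar e,\ \bar e^2/|I|\}\,d\mu .$$

The integrand of $d^2$ is comparable to $\min\{|e(I)|,e(I)^2/|I|\}$. For the one-sided intervals $(0,u]$ and $(v,1]$ we have $\bar e=|e(I)|$. Splitting the two-sided intervals at length $\delta$, we obtain
$$\|e\|_\infty^3\lesssim\|e\|^2\lesssim d^2(F)\wedge D(F),\qquad D(F)\lesssim d^2(F)+L\|e\|^2+\delta^2.\tag{3.1}$$
The first inequality follows from the monotonicity of $F$.

The next two lemmas are proved in the appendix. The first is a uniform version of the Hellinger rate in VAN DE GEER (1996).

**Lemma 3.1** *Under (C1), $P\{d(\hat F_n)>t\}\le Ce^{-cnt^2}$ for $t\ge C\delta\sqrt L$. In particular, $Ed^2(\hat F_n)\lesssim\delta^2L$.*

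**Lemma 3.2** *Assume (C1). Let $Z_F(I)=z(F(I^-),F(I^+),I)$, where $|z|\le1$, $Z_{F_0}=0$, and $z$ is Lipschitz with constant $4/|I|$ in each of its first two arguments. Then, for $M\ge1$,*
$$E\sup_{D(F)\le M\delta^2L}|(Q_n-Q)Z_F|\lesssim M\delta^2L .$$

The following proposition uses no smoothness of $h$, which will matter in section 4. We perturb $\hat F_n$ by a function of $\hat F_n$ itself, a device known from case 1 (HUANG AND WELLNER (1995), VAN DE GEER (2000)).

**Proposition 3.1** *Assume (C1), let $\phi$ be admissible, and let $k=\mathcal A\phi$. Then, for $M\ge1$,*
$$E\,|R_n|\,1\{D(\hat F_n)\le M\delta^2L\}\lesssim M\delta\,\omega(\delta),$$
*where the constant also depends on the one in (2.1).*

**Proof:** Let $\phi_n$ be the piecewise linear interpolant of $\phi$ on $\lceil1/\delta\rceil$ equal cells. It is Lipschitz with constant $\Lambda=Cm(\delta)/\delta\gtrsim1$, and $\Lambda\delta^2L\asymp\delta\omega(\delta)$. Moreover
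$$|(\phi-\phi_n)(I)|\lesssim m(|I|\wedge\delta),\qquad|\phi-\phi_n|\lesssim\pi.\tag{3.2}$$

Put $r_F(I)=(\phi_n\circ F)(I)/F(I)$, with $0/0=0$, and $r_0=r_{F_0}$. Then $|r_F|\le\Lambda$ and $\theta+r_0=-(\phi-\phi_n)(I)/|I|$.

For small $|t|$ we have $\hat F_n+t\,\phi_n\circ\hat F_n\in\mathcal F$, so $Q_nr_{\hat F_n}=0$. Also $\int r_F(I)F(I)\,d\mu=0$, so $Qr_F=-\int r_F(I)e(I)\,d\mu$. With $F=\hat F_n$, (2.2) now gives
$$R_n=\int(r_F-r_0)e(I)\,d\mu+\int(\theta+r_0)e(I)\,d\mu-(Q_n-Q)(\theta+r_0)-(Q_n-Q)(r_F-r_0).$$
We bound the four terms in turn.

I. The identity $(r_F-r_0)|I|=-r_F\,e(I)+(\phi_n\circ F-\phi_n)(I)$ shows that
$$|r_F-r_0|\le2\Lambda\min(1,\bar e/|I|).$$
So the first term is at most $2\Lambda D(F)$ in absolute value.

II. If $|I|>\delta$, then by (3.2) the second integrand is bounded by a constant times
$$\Lambda\delta\bar e/|I|\le\Lambda\big\{\delta^2/|I|+\min(\bar e,\bar e^2/|I|)\big\}.$$
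By (2.4), two-sided intervals with $|I|\le\delta$ contribute $O(m(\delta)\|e\|)=O(\Lambda\{\delta^2+D(F)\})$. On one-sided intervals with $|I|\le\delta$, the function $\theta+r_0$ is bounded, and $\bar e\le|I|+\min(\bar e,\bar e^2/|I|)$. Altogether the second term is $O(\Lambda\{\delta^2L+D(F)\})$.

III. By (3.2),
$$Q(\theta+r_0)^2\lesssim\int_0^1m(r\wedge\delta)^2\,\frac{dr}r\lesssim m(\delta)^2L\to0 .$$
The third term therefore has expected absolute value $O(\delta^{3/2}\omega(\delta))$.

IV. Let $\tilde r_F=(\phi_n\circ F)(I)/\max\{F(I),|I|/2\}$. Lemma 3.2 applies to $(\tilde r_F-r_0)/(2\Lambda)$, and also to $Z_F=\min(1,2\bar e/|I|)^2$. We have $|r_F-\tilde r_F|\le\Lambda Z_F$ and $QZ_F\le4D(F)$. Hence
$$|(Q_n-Q)(r_F-r_0)|\le|(Q_n-Q)(\tilde r_F-r_0)|+\Lambda|(Q_n-Q)Z_F|+8\Lambda D(F).$$
The supremum of this over $D(F)\le M\delta^2L$ has expectation $O(M\Lambda\delta^2L)$. □

**Theorem 3.1** *Let $\omega$ be regular. Uniformly over $\mathcal P(\omega,B)$:*

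*(i) $E\|\hat F_n-F_0\|^2\lesssim\delta_n^2$.*

*(ii) $P\{|R_n|>x\,\delta_n\omega(\delta_n)\}\lesssim x^{-1/2}$ for $x\ge1$.*

*In particular, if $\omega(t)=o(\sqrt{t\log(1/t)})$, then $\sqrt n\{K(\hat F_n)-K(F_0)\}\xrightarrow{\mathcal D}N(0,\sigma^2)$.*

**Proof:** *ad (i)* Write $e=\hat F_n-F_0$ and $\tau=\delta^{\gamma/4}$. The event $\Omega=\{d(\hat F_n)\le\delta L\}$ has probability $1-o(\delta^2)$. On $\Omega$, for large $n$, (3.1) gives
$$\|e\|\lesssim\delta L,\qquad D(\hat F_n)\lesssim\delta^2L^3,\qquad\|e\|_\infty\le\tau/2 .$$
Define
$$k_t(s)=\frac{h(t,s)}{|t-s|+\tau},\qquad W(t)=\int k_t\,d\nu\gtrsim L,\qquad y(t)=\int k_te\,d\nu .$$

The functions $\tau^2k_t$ satisfy (C2) with a fixed constant. By Lemma 2.1 and Proposition 3.1 with $M\asymp L^2$,
$$E|y(t)|1_\Omega\lesssim\tau^{-2}\{n^{-1/2}+L^2\delta\omega(\delta)\}\lesssim\tau^{-2}L^2\delta^{1+\gamma}.$$
On $\Omega$ we also have $\|y\|_\infty\lesssim\delta L/\tau$. Hence $E\|y\|^21_\Omega\lesssim L^3\delta^{2+\gamma/4}=o(\delta^2)$.

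By the Cauchy–Schwarz inequality and $|e(t)-e(s)|\le\tau$, we have on $\Omega$
$$\|e-y/W\|^2\lesssim\frac1L\iint\frac{\{e(t)-e(s)\}^2}{|t-s|+\tau}\,h(t,s)\,d\nu\,d\nu\lesssim\frac{d^2(\hat F_n)}L .$$
Lemma 3.1 now gives (i).

*ad (ii)* By (i), (3.1) and Lemma 3.1, $ED(\hat F_n)\lesssim\delta^2L$. Apply Markov's inequality to this bound and to Proposition 3.1 with $M=\sqrt x$.

The last statement follows from
$$\sqrt n\,\delta\omega(\delta)\sim\frac{\omega(\delta)}{\sqrt{3\delta\log(1/\delta)}}.\qquad\square\tag{3.3}$$

The nonlinear functionals allowed by condition (F2) of GG add a term $O(\|\hat F_n-F_0\|^2)=O_p(\delta^2)$, so they are covered as well.

## 4 Lower bounds and examples

### 4.1 Oscillations that cannot be estimated

An estimator $\tilde F_n\in\mathcal F$, possibly randomized, is said to *have rate $\delta_n$* if, for $h\equiv2$, we have $E\|\tilde F_n-F\|^2=O(\delta_n^2)$ uniformly over all $F$ with density in $[1/4,4]$. The NPMLE has this property by Theorem 3.1.

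Fix a nonzero $\psi_0\in C_c^\infty(0,1)$ with $\int\psi_0=0$ and $|\psi_0|,|\psi_0'|,|\psi_0''|\le1$. For $\varepsilon\in\{-1,1\}^N$ put
$$w(y)=w_\varepsilon(y)=\sum_{j=1}^N\varepsilon_j\psi_0(Ny-j+1).$$

**Lemma 4.1** *Let $\tilde F_n$ have rate $\delta_n$, and let $F_*$ have a density with values in $[1/2,2]$. Let $\rho\ge0$ be a continuous function, not identically zero, and let $\eta>0$. There are $A\ge1$ and $c>0$ with the following property.*

*Put $N=\lceil A/\delta\rceil$, and let $a=a_n\in(0,1/4]$ satisfy $a^2/\delta\to\infty$. For all large $n$ there is an $\varepsilon$ such that, under $F_\varepsilon=F_*+aw/N$ and $h\equiv2$,*
$$P\{|T|\ge ca\delta\}\ge1-\eta,\qquad\text{where }T=\int\rho\,w\,(\tilde F_n-F_\varepsilon)\,dy .$$

**Proof:** Draw $\varepsilon$ uniformly at random. Put $z_j=\int\rho(y)\psi_0(Ny-j+1)(\tilde F_n-F_*)(y)\,dy$. Then
$$T=\langle\varepsilon,z\rangle-\frac aN\int\rho w^2 .$$
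The last integral does not depend on $\varepsilon$ and tends to $\int\rho\int\psi_0^2>0$. Moreover $E|z|^2\lesssim E\|\tilde F_n-F_*\|^2/N\lesssim\delta^2/N$.

Since $|w(I)|\le2\min(1,N|I|)$, the Kullback–Leibler divergence of the sample under $F_\varepsilon$ from the sample under $F_*$ is at most
$$n\frac{a^2}{N^2}\int\frac{w(I)^2}{F_*(I)}\,d\mu\lesssim\frac{na^2\log(eN)}{N^2}\lesssim\frac{a^2}{N^2\delta^3}.$$

Let $Y=\langle\varepsilon,z\rangle/|z|$, with $Y=0$ if $z=0$. If the sample is drawn from $F_*$ independently of $\varepsilon$, then $Y$ is conditionally a normalized Rademacher sum, and so $Ee^{Y^2/4}\le\sqrt2$. The inequality $E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f$ therefore gives $EY^2\lesssim1+a^2/(N^2\delta^3)$ under the actual joint law. By the Cauchy–Schwarz inequality,
$$E|\langle\varepsilon,z\rangle|\lesssim\frac aN\Big\{\frac{\sqrt{A\delta}}a+\frac1{\sqrt A}\Big\}$$
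for large $n$, with a constant independent of $A$.

Take first $A$ and then $n$ large, apply Markov's inequality, and select $\varepsilon$. □

We will use two further observations. The first is that, for any random variables $Z$ and $T$ and any $c>0$,
$$P\{|T|\ge c\}\ge1-\eta\ \Longrightarrow\ P\{|Z+tT|\ge\eta c\}\ge1-3\eta\ \text{ for some }t\in[0,1].\tag{4.1}$$
This follows from Fubini's theorem, because $\{t:|Z+tT|<\eta|T|\}$ has length at most $2\eta$.

The second turns a rough functional into the mean. Let $p$ and $q$ be positive and continuous, where $q$ is a density with distribution function $F_q$. Put $\bar p=\int_0^1p$ and $\tau(y)=\int_0^yp/\bar p$. Applying $\tau$ to a sample from $F_q$ and $h\equiv2$ gives a sample from the model
$$h(u,v)=2g(u)g(v),\qquad g\circ\tau=\bar p/p,\qquad f_0\circ\tau=\bar p\,q/p.\tag{4.2}$$
For an invariant estimator, the error in the mean in model (4.2) is $-\mathcal E_n(p,q)/\bar p$, where
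$$\mathcal E_n(p,q)=\int p\,(\tilde F_n-F_q)\,dy$$
is computed from the original sample.

If $\phi$ solves $\mathcal A\phi=1$ in model (4.2), then $\phi\circ\tau$ solves the equation with $k=p/\bar p$ in the original model. So the remainders $R_n$ of these two problems also coincide.

### 4.2 Sharpness of the expansion

**Theorem 4.1** *Let $\omega$ be regular and $B\ge3$. There is a $c>0$ such that, for all large $n$, some triple in $\mathcal P(\omega,B)$ satisfies*
$$P\{|R_n|\ge c\,\delta_n\omega(\delta_n)\}\ge1/2 .$$
*The triple can be chosen with $h\equiv2$, or alternatively with $k\equiv1$.*

*Consequently, $\sqrt nR_n\to0$ in probability uniformly over $\mathcal P(\omega,B)$ if and only if $\omega(t)=o(\sqrt{t\log(1/t)})$ as $t\downarrow0$.*

**Proof:** Apply Lemma 4.1 to the NPMLE with $F_*$ uniform, $\rho=1$, $a=1/4$ and $\eta=1/8$. Under $F_\varepsilon$ and $h\equiv2$, the remainder $R_n(k)$ is linear in $k$.

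By the last bound in Lemma 2.1, the gradient for $k=w$ has bounded variance. So $R_n(w)=-T+O_p(n^{-1/2})$, and $P\{|R_n(w)|\ge c'\delta\}\ge5/6$ for large $n$. By (4.1) with $\eta=1/6$, the required inequality holds for
$$k=1+t\lambda\omega(\delta)w$$
with some $t\in[0,1]$, where $\lambda>0$ is any fixed constant. This $k$ has modulus at most $C\lambda A\omega$, so (C2) holds if $\lambda$ is small.

For $k\equiv1$, use (4.2) with $p$ equal to the function just constructed and $q=F_\varepsilon'$. For small $\lambda$ and large $n$ the resulting triple belongs to $\mathcal P(\omega,B)$.

The equivalence follows from Theorem 3.1, (3.3) and $\delta_{n+1}/\delta_n\to1$. □

### 4.3 Fixed distributions

**Theorem 4.2** *Let $\omega_1,\omega_2$ be positive and nondecreasing on $(0,1]$, with $\omega_i(0+)=0$ and $\omega_i(t)/t$ nonincreasing. Suppose that $(\omega_1\vee\omega_2)(t)/\sqrt t\to\infty$ as $t\downarrow0$. Let $0<r_n\to0$, and let $\tilde F_n$ be invariant and have rate $\delta_n$.*

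*Then there are densities $g$ and $f_0$, with values in $[1/2,2]$ and moduli $O(\omega_1)$ and $O(\omega_2)$ respectively, such that for $h(u,v)=2g(u)g(v)$,*
$$P\big\{|K_1(\tilde F_n)-K_1(F_0)|\ge r_n\delta_n\,\omega_1(\delta_n)\,\omega_2(\delta_n)\big\}\to1$$
*along a subsequence. The subsequence can be taken from any prescribed infinite set of sample sizes.*

**Proof:** Put $s_n=r_n\delta\omega_1(\delta)\omega_2(\delta)$ and
$$[u]_i=\|u\|_\infty+\sup_{x\ne y}\frac{|u(x)-u(y)|}{\omega_i(|x-y|)} .$$
Treating distances below and above $\delta$ separately, we get
$$[u]_i\lesssim\{\|u\|_\infty+\delta\|u'\|_\infty\}/\omega_i(\delta).\tag{4.3}$$

I. *One perturbation.* Let $p$ and $q$ be smooth, with $\int q=1$ and with $p$ and $f=q/p$ taking values in $[0.9,1.1]$. Given $\eta>0$, take $A$ and $c$ from Lemma 4.1 for $F_*=F_q$ and $\rho=1$. For a constant $\lambda>0$ put
$$a_i=\lambda\omega_i(\delta),\qquad a=a_1\vee a_2,\qquad b=a_1\wedge a_2 .$$
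For large $n$, take $w$ from the lemma and define
$$q^*=q+aw'/N,\qquad p^*=\begin{cases}p+tbw&\text{if }a_1\le a_2,\\ q^*/f+tbw&\text{if }a_1>a_2,\end{cases}\qquad f^*=q^*/p^* .$$

In the first case,
$$p^*-p=ta_1w,\qquad f^*-f=(a_2w'/N-ta_1fw)/p^* .$$
In the second case,
$$p^*-p=a_1w'/(Nf)+ta_2w,\qquad f^*-f=-ta_2fw/p^* .$$
In both cases (4.3) gives $[p^*-p]_1+[f^*-f]_2\le C\lambda A$ for large $n$. We choose $\lambda$ so that this is at most $\eta$.

We have $\mathcal E_n(p^*,q^*)=Z+tbT$, where $Z$ and $T$ do not depend on $t$. By (4.1), for some $t\in[0,1]$,
$$P\{|\mathcal E_n(p^*,q^*)|\ge\eta c\,ab\,\delta\}\ge1-3\eta .$$
Since $r_n\to0$, we have $\eta c\,ab\,\delta\ge3s_n$ for all large $n$.

II. *Iteration.* Fix such an $n$. Changing $p^*$ and the density $q^*$ by at most $\zeta$ in supremum norm changes the law of the sample by at most $n\zeta$ in total variation. It changes $\mathcal E_n$, as a function of the data, by $O(\zeta)$. Hence
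$$P\{|\mathcal E_n|\ge2s_n\}\ge1-4\eta$$
on a neighbourhood of $(p^*,q^*)$.

Start from $p=q=1$ and repeat step I, with increasing sample sizes $n_j$ from the prescribed set. Choose $\eta_j\downarrow0$ so fast that $\sum\eta_j\le0.1$ and the limit lies in all the neighbourhoods obtained along the way. In the limit, $[p]_1$ and $[q/p]_2$ are finite. The model (4.2) then has all the required properties. □

**Corollary 4.1** *In each of the following situations there are fixed $f_0$ and $h$, bounded away from zero and infinity, for which $\sqrt n\,|K_1(\hat F_n)-K_1(F_0)|\to\infty$ in probability along a subsequence.*

*(i) $h\in C^\alpha$ and $f_0\in C^\beta$, for any given $\alpha,\beta>0$ with $\alpha+\beta<1/2$.*

*(ii) $f_0$ is continuous and $h$ has modulus $O(\omega)$, for any given regular $\omega$ that is not $O(\sqrt{t\log(1/t)})$ as $t\downarrow0$.*

**Proof:** For (i), take $\omega_1(t)=t^\alpha$, $\omega_2(t)=t^\beta$ and $r_n=1/L$.

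For (ii), use (3.3) to choose increasing $n_j$ with $\sqrt{n_j}\,\delta_{n_j}\omega(\delta_{n_j})\ge j^2$. Apply the theorem on this set of sample sizes, with $\omega_1=\omega$, $r_{n_j}=j^{-1/2}$ and
$$\omega_2(t)=t^{1/4}+\sup_jj^{-1}\min(1,t/\delta_{n_j}).\qquad\square$$

### 4.4 A uniformly distributed event time

The next example rests on a different mechanism. Subjects with close inspections determine the fine structure of $\hat F_n$. Subjects with distant inspections leave that structure unchanged, but they affect how it enters the mean.

Let $S=[0.1,0.2]\times[0.8,0.9]$. The following lemma is proved in the appendix.

**Lemma 4.2** *Let $F_0$ be uniform, and assign the subjects independently to two groups, with fixed positive probabilities. In the first group the observation density is $2g(u)g(v)$, with $1/4\le g\le4$. In the second it is supported by $S$ and bounded by a constant. Both densities may depend on $n$.*

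*Let $\hat F_n^{(1)}$ be the NPMLE from the first group. If the functions $k_n$ are uniformly bounded and $\sup_x|\int_0^xk_n|=O(\delta^c)$ for some $c>0$, then*
$$\int k_n(\hat F_n-\hat F_n^{(1)})\,dx=o_p(\delta).$$

**Theorem 4.3** *Let $X$ be uniform on $[0,1]$, and let $0<r_n\to0$. There is a continuous observation density $h$, with $1\le h\le3$, such that along a subsequence*
$$P\big\{|K_1(\hat F_n)-\tfrac12|\ge r_n(n\log n)^{-1/3}\big\}\to1 .$$

**Proof:** Fix a smooth nonzero $\chi$, supported by $S$, with $0\le\chi\le1$. We use observation densities proportional to
$$h(u,v)=2g(u)g(v)+\chi(u,v)s(u),\qquad u\le v .$$
Here $g$ is a density with distribution function $G$, and $\|g-1\|_\infty\le0.01$ and $\|s-0.02\|_\infty\le0.01$. Thus $\|h-2\|_\infty\le0.1$.

The normalizing constant will be the same at every stage, and it only rescales $\mathcal A$. We therefore form $\mathcal A=\mathcal A_h$ with the unnormalized $h$. Suppose for now that $g$ and $s$ are smooth.

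I. *The kernel.* Let $\mathcal A_h\phi=1$, with $\phi$ admissible for $\omega(t)=\sqrt t$. For any bounded symmetric $\tilde h$ we have $\mathcal A_{\tilde h}\phi(x)=\int\Gamma(x,y)\tilde h(x,y)\,dy$, where
$$\Gamma(x,y)=\frac{\phi(x)}x1_{\{y>x\}}+\frac{\phi(x)}{1-x}1_{\{y<x\}}+\frac{\phi(x)-\phi(y)}{|x-y|} .$$
Note that $|\Gamma(x,y)|\lesssim|x-y|^{-1/2}$.

By (2.3) with $z=1$, the function $\mathcal A_h\pi$ is within $0.1$ of $1+2\pi$. The maximum principle gives $\pi/1.6\le\phi\le\pi/0.9$. Hence, on $S$,
$$\Gamma(x,v)=\frac v{v-x}\Big\{\frac{\phi(x)}x-\frac{\phi(v)}v\Big\}\ge\frac14 .$$
So $\rho(x)=\int\Gamma(x,v)\chi(x,v)\,dv$ is continuous, nonnegative and not identically zero.

II. *The perturbation.* The two terms of $h$ define the two groups of Lemma 4.2. The NPMLE from a binomial subsample is a randomized estimator with rate $\delta_n$. Given $\eta>0$, apply Lemma 4.1 to it, with $F_*=G^{-1}$, weight $\rho\circ G^{-1}$ and a small constant $a$. Define
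$$G^*=F_\varepsilon^{-1},\qquad g^*=(G^*)',\qquad\tilde w=g^*\cdot(w\circ G^*),\qquad s^*=s+ta(\tilde w-c_n).$$
Here $t\in[0,1]$, and $c_n$ is chosen so that $\iint\chi(u,v)\{\tilde w(u)-c_n\}\,du\,dv=0$. This leaves the group probabilities unchanged.

Since $\int\psi_0=0$, the primitive of $\tilde w$ is $O(\delta)$, and hence $c_n=O(\delta)$. Also $\|G^*-G\|_\infty=O(\delta)$. For large $n$ we have $\|g^*-g\|_\infty+\|s^*-s\|_\infty\lesssim a$.

Let $h^*$ correspond to $(g^*,s^*)$, and put $k^*=\mathcal A_{h^*}\phi$. The functions $k^*$ are uniformly bounded, and we claim that
$$\sup_z\Big|\int_0^z(k^*-1)\,dx\Big|=O(\delta^{1/40}).\tag{4.4}$$

The integral in (4.4) is that of $\Gamma\,(h^*-h)$ over $[0,z]\times[0,1]$. The function $h^*-h$ is bounded, and its integral over any rectangle is $O(\delta)$. Cut the domain into $O(\delta^{-1/2})$ rectangles with sides at most $\delta^{1/4}$. Those within distance $\delta^{1/20}$ of the diagonal, or of the lines $x=0$ and $x=1$, contribute $O(\delta^{1/40})$. On each of the others, $|\Gamma|\lesssim\delta^{-1/20}$, and the oscillation of $\Gamma$ is $O(\delta^{1/8-1/10})$. Replacing $\Gamma$ by a constant on each of these proves (4.4).

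III. *The error in the mean.* Take the sample from the density proportional to $h^*$. Write $e=\hat F_n-F_0$ and $e_1=\hat F_n^{(1)}-F_0$. The following estimates hold for any sequence of values of $t$.

By Lemma 3.1 and (3.1), $D(\hat F_n)=O_p(\delta^2L^2)$. Proposition 3.1, applied with the fixed function $\phi$, gives
$$\int k^*e=O_p(n^{-1/2}+L\delta^{3/2})=o_p(\delta).$$
By (4.4) and Lemma 4.2,
$$K_1(\hat F_n)-\tfrac12=-\int e=\int(k^*-1)e+o_p(\delta)=\int(k^*-1)e_1+o_p(\delta).$$

We can write $k^*-1=k_0+ta\,k_1$, where $k_0$ and $k_1$ do not depend on $t$, and
$$k_1(x)=\rho(x)\tilde w(x)+\int\Gamma(x,u)\chi(u,x)\tilde w(u)\,du+O(\delta).$$
The integral tends to zero uniformly, because its kernel is continuous and $\tilde w$ is bounded with primitive $O(\delta)$. By invariance and Theorem 3.1, $\|e_1\|=O_p(\delta)$. Substituting $y=G^*(x)$ therefore gives $\int k_1e_1=T+o_p(\delta)$, with $T$ as in Lemma 4.1.

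With $Z=\int k_0e_1$, we conclude that
$$K_1(\hat F_n)-\tfrac12=Z+taT+o_p(\delta).$$
The law of $(Z,T)$ does not depend on $t$. By (4.1), for all large $n$ there is a $t$ for which the error exceeds $r_n\delta$ with probability at least $1-4\eta$.

IV. *Iteration.* The constant $a$ can be arbitrarily small. For fixed $n$, the law of the sample is continuous in $(g,s)$ with respect to the supremum norm. Starting from $g=1$ and $s=0.02$, we iterate as in step II of the proof of Theorem 4.2. The uniform limits $g$ and $s$ are continuous, and after normalization they give the required $h$. □

Two questions are not settled here. One is efficiency at fixed distributions when $\omega(t)$ is $O(\sqrt{t\log(1/t)})$ but not of smaller order. The other is whether the NPMLE of the mean is efficient when $0<\alpha<1/2\le\alpha+\beta$.

## 5 An efficient estimator beyond the threshold

In the examples of Corollary 4.1 the information bound can still be attained. We use separate pilot samples and undersmoothing, in the manner of NEWEY AND ROBINS (2018).

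**Theorem 5.1** *Let $\omega$ be regular. There is an estimator $\tilde K_n$, depending on $\omega$, $B$ and the functional $K$, such that*
$$\tilde K_n-K(F_0)=Q_n\theta+o_p(n^{-1/2})$$
*whenever $(F_0,h,k)\in\mathcal P(\omega,B)$.*

**Proof:** Set aside two subsamples of size $\lfloor n/L\rfloor$. Let $Q_n'$ be the empirical measure of the remaining observations.

I. From the first subsample, compute the NPMLE and a histogram estimate of $h$. Take a nearly closest pair $(\check F,\check h)$, in supremum norm, with $(\check F,\check h,k)\in\mathcal P(\omega,B)$. By Lemma 3.1, (3.1) and the usual bound for histograms of Hölder densities,
$$\|\check F-F_0\|_\infty+\|\check h-h\|_\infty=O_p(n^{-c})$$
for some $c>0$.

Let $\check\phi$ and $\check\theta$ be the solution and the gradient for this pair. By Lemma 2.1, the Arzelà–Ascoli theorem and uniqueness, the solution depends continuously on the pair. Dominated convergence then gives $Q(\check\theta-\theta)^2=o_p(1)$.

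Let $\check k=\mathcal A\check\phi$, where the operator is formed with $\check F$ and the true $h$. Since $\mathcal A$ is linear in $h$, (2.1) gives $\|\check k-k\|_\infty=O_p(n^{-c})$.

II. In the second subsample, keep one randomly chosen inspection per subject. Its density $(h_1+h_2)/2$ is bounded below. Put $N=\lceil\sqrt n\rceil$. For $0<j<N$, consider the subjects inspected in $((j-1)/N,j/N]$, and let $\bar F(j/N)$ be the proportion whose event had occurred. Set $\bar F(0)=0$ and $\bar F(1)=1$, and interpolate linearly.

With probability tending to one, every cell contains at least $c\sqrt n/L$ subjects. Given the inspection times, the proportions are then independent, with bias $O(n^{-1/2})$ and variance $O(L/\sqrt n)$. Since the two subsamples are independent,
$$\int(\check k-k)(\bar F-F_0)\,dx=O_p(n^{-c}\sqrt{L/n})=o_p(n^{-1/2}).\tag{5.1}$$
By Hoeffding's inequality, $|(\bar F-F_0)(I)|\le O_p(n^{-1/4}L)\min(1,\sqrt n|I|)$, uniformly in $I$.

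III. Let $\xi(U,V)$ be the sum of $\check\theta(I)(\bar F-\check F)(I)$ over the three intervals determined by $(U,V)$. Since $|\check\theta(I)|\lesssim|I|^{\gamma-1}$,
$$Q\xi^2\le O_p(1)\int_0^1r^{2\gamma-2}\big\{n^{-1/2}L^2\min(1,nr^2)+\min(r,n^{-c})^2\big\}dr=o_p(1).$$
Define
$$\tilde K_n=\kappa(1)-\int k\bar F\,dx+Q_n'(\check\theta-\xi).$$
By (2.2), $Q(\check\theta-\xi)=\int\check k(\bar F-F_0)\,dx$. Therefore
$$\tilde K_n-K(F_0)=\int(\check k-k)(\bar F-F_0)\,dx+(Q_n'-Q)(\check\theta-\xi).$$
By (5.1) and Chebyshev's inequality, this equals $Q_n'\theta+o_p(n^{-1/2})=Q_n\theta+o_p(n^{-1/2})$. □

If $\bar F$ is computed from the whole sample, the calculation in step II shows that $1-\int\bar F$ is $\sqrt n$-consistent for the mean under (C1) alone. So the rate $\sqrt n$ is also attainable in the example of Theorem 4.3.

## 6 Appendix

We use three standard results. Here $N_{[\,]}$ denotes a bracketing number.

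**(E1)** For a finite measure $W$ on $[0,1]$, $\log N_{[\,]}(\epsilon,\mathcal F,L_2(W))\lesssim W([0,1])^{1/2}/\epsilon$ (VAN DER VAART AND WELLNER (1996), Theorem 2.7.5).

**(E2)** Suppose that all $z\in\mathcal Z$ satisfy $|z|\le b$ and $Qz^2<\varsigma^2$. Let $J=\int_0^\varsigma\{1+\log N_{[\,]}(\epsilon,\mathcal Z,L_2(Q))\}^{1/2}d\epsilon$. Then (ibid., Lemma 3.4.2)
$$E\sup_{z\in\mathcal Z}|(Q_n-Q)z|\lesssim J/\sqrt n+bJ^2/(n\varsigma^2).$$

**(E3)** Consider a class of densities $p$ with respect to $\mu$, containing the true density $p_0$. Suppose that $\Psi(t)/t^2$ is nonincreasing and
$$\Psi(t)\ge t\vee\int_0^t\big\{\log N_{[\,]}\big(\epsilon,\{\sqrt{(p+p_0)/2}\},L_2(\mu)\big)\big\}^{1/2}d\epsilon .$$
If $\sqrt n\,t^2\ge C\Psi(t)$, the Hellinger error of the MLE exceeds $t$ with probability at most $Ce^{-nt^2/C^2}$, where $C$ is universal (VAN DE GEER (2000), Theorem 7.4).

In the uniform scale, define a measure $W_\rho$ by
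$$\int\psi\,dW_\rho=\int_{|I|>\rho}\frac{\psi(I^-)+\psi(I^+)}{|I|}\,d\mu .$$
Its total mass is $O(\log(e/\rho))$.

**Proof of Lemma 3.1:** The function $\{(F(I)+|I|)/2\}^{1/2}$ is Lipschitz in $F(I^-)$ and $F(I^+)$, with constant $|I|^{-1/2}$. So an $\epsilon$-bracket for $F$ in $L_2(W_{\epsilon^2})$ gives a $C\epsilon$-bracket in $L_2(\mu)$ on $\{|I|>\epsilon^2\}$. On the complement we use the bracket $[0,1]$, which has size $O(\epsilon)$.

By (E1), the entropy is $O(\epsilon^{-1}\log^{1/2}(e/\epsilon))$. Apply (E3) with $\Psi(t)=Ct^{1/2}\log^{1/4}(e/t)$. □

**Proof of Lemma 3.2:** Intervals with $|I|\le\delta$ contribute at most $2Q\{|I|\le\delta\}\lesssim\delta^2$.

For the remaining intervals, (E1) with $W_\delta$ gives entropy $O(\sqrt L/\epsilon)$ in $L_2(Q)$. Moreover,
$$QZ_F^2\lesssim\int\min(|I|,\bar e^2/|I|)\,d\mu\le D(F).$$
Apply (E2) with $\varsigma^2\asymp M\delta^2L$ and $J\lesssim\varsigma+\varsigma^{1/2}L^{1/4}$, and use $n^{-1}=\delta^3L$. □

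**Proof of Lemma 4.2:** We condition on the group sizes, which we may take to be of order $n$. We may also assume $c\le0.3$. Put
$$e=\hat F_n-F_0,\quad e_1=\hat F_n^{(1)}-F_0,\quad\Delta=e-e_1,\quad\tau=\delta^{c/3},\quad\zeta=\delta^{3/5}.$$
By Lemma 3.1 and (3.1), with probability tending to one, both $e$ and $e_1$ have $L_2$-norm at most $C\delta\sqrt L$ and supremum norm at most $\zeta$. By invariance and Theorem 3.1, $\|e_1\|=O_p(\delta)$. Let $\mathcal L_1$ and $\mathcal L_2$ be the log likelihood ratios of the two groups with respect to $F_0$.

I. In the second group $|I|\ge0.1$, and $(F-F_0)(I)/|I|$ has mean zero for every $F\in\mathcal F$. We use $\log(1+x)\le x$, and apply (E1) and (E2) with $\varsigma\asymp\delta\sqrt L$ and $J\lesssim\sqrt\varsigma$. This gives
$$\mathcal L_2(\hat F_n)\le O_p(\sqrt{n\varsigma}+1/\varsigma)=o_p(1/\delta).$$
The estimator $\hat F_n^{(1)}$ is independent of the second group. Since $\log(1+x)\ge x-x^2$ for small $|x|$,
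$$-\mathcal L_2(\hat F_n^{(1)})\le O_p(\sqrt n\,\delta+n\delta^2)=o_p(1/\delta).$$
As $\hat F_n$ maximizes $\mathcal L_1+\mathcal L_2$, it follows that
$$0\le\mathcal L_1(\hat F_n^{(1)})-\mathcal L_1(\hat F_n)=o_p(1/\delta).$$

II. Since $\hat F_n^{(1)}$ maximizes $\mathcal L_1$, step I implies
$$\mathcal L_1\big(\tfrac12\hat F_n+\tfrac12\hat F_n^{(1)}\big)-\tfrac12\mathcal L_1(\hat F_n)-\tfrac12\mathcal L_1(\hat F_n^{(1)})=o_p(1/\delta).$$
Every observation makes a nonnegative contribution to the left side. If $|I|>\tau$, the contribution is at least a constant times $\Delta(I)^2/|I|^2$. So the average of
$$1_{\{|I|>\tau\}}\,\Delta(I)^2/|I|^2$$
over the first group is $o_p(\delta^2L)$.

Consider all functions of this form, where $\Delta$ is a difference of two distribution functions within $\zeta$ of $F_0$. They are bounded by $C\zeta^2/\tau^2$, and by (E1) their bracketing entropy is $O(\zeta/(\tau^2\epsilon))$. By (E2), averages and expectations differ uniformly by
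$$O_p\big(n^{-1/2}\zeta^{3/2}\tau^{-2}+n^{-1}\zeta\tau^{-2}\big)=o_p(\delta^2).$$
With $j(x,y)=1_{\{|x-y|>\tau\}}/|x-y|$, we obtain
$$\iint j(x,y)\{\Delta(x)-\Delta(y)\}^2\,dx\,dy=o_p(\delta^2L).$$

III. Put $W(x)=\int j(x,y)\,dy\asymp L$ and $\bar\Delta(x)=\int j(x,y)\Delta(y)\,dy/W(x)$. By step II and the Cauchy–Schwarz inequality, $\|\Delta-\bar\Delta\|=o_p(\delta)$.

The functions $j(\cdot,y)/W$ have supremum norm and total variation $O(\tau^{-2})$, uniformly in $y$. Integration by parts therefore gives
$$\Big|\int k_n\bar\Delta\Big|\lesssim\delta^c\tau^{-2}\|\Delta\|=O_p(\delta^{1+c/3}\sqrt L)=o_p(\delta).$$
Since the $k_n$ are uniformly bounded, the lemma follows. □
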